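\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{On Convex Sparse and Low-Rank Decompositions from Compressed Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex $k$-sparse decomposition of Xu and Xu expresses a known signal as the
mean of a random sparse vector. We determine when such a vector can be drawn from
linear measurements of the signal alone. For vectors, $O(k\log(n/k))$ measurements
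give a $2k$-sparse estimate that is exactly unbiased for every signal and obeys the
usual error bound of compressed sensing. This is optimal, and Gaussian measurements
cannot achieve it. For $n\times n$ matrices the analogy with vectors breaks down.
Biased recovery takes $\Theta(nk)$ measurements, but we prove that unbiased recovery
takes $\Theta(n^{4/3}k^{2/3})$, and that it takes $\Theta(n^2)$ if the estimate must
have rank $O(k)$. These lower bounds hold for all nonadaptive linear measurements and
all decoders, even if a small constant relative bias is allowed.
\end{abstract}

\noindent{\bf Keywords:\/} Convex $k$-sparse decomposition, unbiased recovery,
compressed sensing, low-rank matrices, linear sketches.

\section{Introduction}

Compressed sensing approximates a signal from a few linear measurements. For
$v\in\R^n$, let $\sigma_k(v)$ be the $\ell_1$ distance from $v$ to the set of
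$k$-sparse vectors. For $X\in\R^{n\times n}$, let $\sigma_k(X)$ be the distance in the
nuclear norm $\|\cdot\|_*$ from $X$ to the set of matrices of rank at most $k$. Under
the restricted isometry property of Cand\`es and Tao \cite{CT}, convex minimization
returns estimates $w$ and $W$ with
\begin{equation}\label{eq:cs}
\|w-v\|_2^2\le \frac{C\sigma_k(v)^2}{k},\qquad\qquad
\|W-X\|_F^2\le \frac{C\sigma_k(X)^2}{k}.
\end{equation}
This takes $O(k\log(n/k))$ measurements for vectors and $O(nk)$ for matrices
\cite{FR,CP,CZ}.

The sharp forms of both results rest on one lemma, found by Xu and Xu \cite{XX} and by
Cai and Zhang \cite{CZ}. In probabilistic language, Theorem 2.1 of \cite{XX} says that
if $\|v\|_\infty\le\theta$ and $\|v\|_1\le k\theta$, then there is a random $k$-sparse
vector $w$ with
\begin{equation}\label{eq:xx}
\E w=v,\qquad \|w\|_1=\|v\|_1,\qquad \|w\|_\infty\le\theta .
\end{equation}
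Applied to singular values, it gives a convex low-rank decomposition of a matrix. Such
decompositions are also used as unbiased compressors \cite{ATOMO,Barnes,Liu}, since
unbiased errors average out over independent repetitions.

Xu and Xu asked for efficient ways to construct the decomposition. With full access to
the signal, it is easy to draw one term. We study the question in the setting of
compressed sensing itself: {\sl how many linear measurements of the signal are needed
to draw a term?} The same question arises in distributed optimization, where linear
measurements can be summed before decoding. There the low-rank method of \cite{ATOMO} is
unbiased but nonlinear, while that of \cite{PowerSGD} uses linear aggregation but is
biased.

A {\it scheme with $m$ measurements} consists of a linear map $\Phi$ into $\R^m$ and a
decoder $\Delta$. Both depend measurably on a random seed whose law does not depend on
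the signal, and $m$ is not random. The output is $w=\Delta(\Phi v)$. The scheme is
{\it unbiased} if $\E w=v$ for every $v$, sparse or not. The table gives the order of
the least $m$ for which (\ref{eq:cs}) holds in mean square, for $k\le n/2$. The first
column is known, and the other two are proved in this paper.
\begin{center}
\begin{tabular}{l|ccc}
 & bias allowed & unbiased & unbiased, sparsity\\
 & & & or rank $O(k)$\\ \hline
vectors & $k\log(n/k)$ & $k\log(n/k)$ & $k\log(n/k)$\\
matrices & $nk$ & $n^{4/3}k^{2/3}$ & $n^2$
\end{tabular}
\end{center}
Thus the convex sparse decomposition can be sampled at the cost of ordinary sparse
recovery, while its low-rank analogue allows compression only by a constant factor.

The closest earlier work is on sketching vectors. CountSketch \cite{CCF} is unbiased,
but its output is dense. With $m$ counters its variance is $O(\|v\|_1^2/m^2)$ in each
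coordinate \cite{LPT}, so this bound reaches a total of $\|v\|_1^2/k$ only at
$m\asymp\sqrt{nk}$. Precision sampling \cite{AKO,JST} gives sparse, approximately
unbiased estimates; see also \cite{CPW}. The perfect samplers of Jayaram and Woodruff
\cite{JW} reduce the error in the sampling probabilities to $n^{-c}$. That error cannot
be removed in turnstile streams with $o(n)$ bits of memory \cite{JWZ}. Our vector scheme
borrows the random scaling of precision sampling, and adds an identity that cancels the
bias without knowledge of the sampling probabilities. For matrices, Li and Woodruff
\cite{LW} estimate the number $\|X\|_*$ within a factor $D$ from about $n^2/D^4$
measurements. We know of no earlier determination of the cost of recovering $X$ itself
without bias. Lower bounds for unbiased sparse estimation in additive noise, a different
model, appear in \cite{Jung}.

Section 2 treats vectors. Section 3 constructs the scheme for matrices, and Section 4
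proves the two lower bounds for matrices. Throughout, $C$ and $c$ denote positive
absolute constants, $\|\cdot\|$ is the operator norm, $A^+$ is the pseudoinverse of $A$,
and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$.

\section{Convex Sparse Decomposition from Measurements}

We first extend (\ref{eq:xx}) to vectors that have some large entries.

\begin{lemma}\label{lem:xx}
For $1\le k\le n$ and $x\in\R^n$, there is a random $2k$-sparse vector $w$ with
\[
\E w=x,\quad \|w\|_1=\|x\|_1,\quad \|w-x\|_1\le2\sigma_k(x),\quad
\E\|w-x\|_2^2\le \sigma_k(x)^2/k .
\]
\end{lemma}
\begin{proof}
Assume $|x_1|\ge\cdots\ge|x_n|$ and $\theta:=\sigma_k(x)/k>0$. The number $j$ of indices
$i>k$ with $|x_i|>\theta$ is less than $k$. The part $x'$ of $x$ on the indices $i>k+j$
satisfies $\|x'\|_\infty\le\theta$ and $\|x'\|_1\le(k-j)\theta$. Let $w'$ be the
$(k-j)$-sparse vector that (\ref{eq:xx}) gives for $x'$. Since
$\E\|w'\|_1=\|\E w'\|_1$, it vanishes wherever $x'$ does. Also
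$\|w'\|_2^2\le k\theta^2$. Take $w=x-x'+w'$.
\end{proof}

One can draw $w$ in polynomial time by following a single random branch of the recursion
in \cite{XX}. The main result of this section is the following.

\begin{theorem}\label{thm:vec}
Let $1\le k\le n$ and $0<\varepsilon\le1$. There is an unbiased scheme on $\R^n$ with
$m\le Ck\log(2n/(\varepsilon k))$ measurements whose output $w$ is $2k$-sparse and
satisfies, for every $v\in\R^n$,
\[
\E\|w-v\|_2^2\le \frac{C\sigma_k(v)^2}{k},\qquad \E\|w-v\|_1^2\le C\sigma_k(v)^2,
\]
\[
\|v\|_1\le\E\|w\|_1\le\|v\|_1+\varepsilon\,\sigma_k(v).
\]
The decoder solves one linear program and performs a number of further operations that
is polynomial in $n$ and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
{\it Step 1: the measurements.} First use a fixed matrix with $O(k\log(2n/k))$ rows for
which $\ell_1$ minimization has $\ell_1$ error at most $C\sigma_k(v)$ for all $v$
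\cite[Chapters 6 and 9]{FR}. Keeping the $k$ largest entries of the minimizer gives a
$k$-sparse vector $\tilde v$ with
\[
r:=v-\tilde v,\qquad \rho:=\|r\|_1\le C\sigma_k(v).
\]
By linearity, every further measurement of $v$ gives the same measurement of $r$. Put
\[
\mu=\rho/k,\qquad S=\big(2n/(\varepsilon k)\big)^2,\qquad B=128k,
\]
and let $R$ be the least odd integer with $R\ge384\log S$.

Following \cite{Indyk}, measure $r$ against $R$ vectors with independent standard Cauchy
entries. Let $\lambda$ be the median of the absolute values, divided by $k$. If
$\lambda=0$, output $\tilde v$. Almost surely this happens exactly when $r=0$, so assume
from now on that $\rho>0$. Then $\lambda/\mu$ is the median of the absolute values of
$R$ independent standard Cauchy variables.

A {\it table} for a vector $z$ is the sketch of \cite{CCF} with $R$ independent rows.
Each row picks a uniformly random map $h:\{1,\dots,n\}\to\mathbb Z/B\mathbb Z$ and
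independent random signs $\epsilon_j$, and records the $B$ sums
$y_b=\sum_{h(j)=b}\epsilon_jz_j$. For a fixed $i$, the two numbers
\[
\xi=\epsilon_iy_{h(i)}-z_i\qquad\mbox{and}\qquad \xi'=y_{h(i)+1}
\]
do not involve $z_i$, and they have the same symmetric law. Applying a union bound to
the entries with $|z_j|>t$ and Chebyshev's inequality to the others, we get
\begin{equation}\label{eq:noise}
\P(|\xi|>t)\le\frac1B\sum_j\min\{z_j^2/t^2,1\}\le\frac{\|z\|_1}{Bt}.
\end{equation}
The median of $\epsilon_iy_{h(i)}$ over the rows equals $z_i$ plus a symmetric error that
does not involve $z_i$.

Draw independent scales $s_1,\dots,s_n\in[1,S]$. Each has an atom of mass $1/2$ at $1$,
density $1/(2s^2)$ on $(1,S)$, and an atom of mass $1/(2S)$ at $S$. In particular
$\P(s_i\ge t)\le1/t$ for all $t>0$. Take tables 1 and 2 for $r$, and tables 3 to 6 for
$z=(s_jr_j)_j$, all with independent maps and signs. The total number of measurements is
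$O(k\log S)$, as required.

\medskip
{\it Step 2: the decoder.} Fix $i$. Adding $\tilde v_i$ or $s_i\tilde v_i$ to the medians
of the first five tables gives
\[
v_i+\eta_1,\quad v_i+\eta_2,\quad a=s_iv_i+\eta_3,\quad b=s_iv_i+\eta_4,\quad
b'=s_iv_i+\eta_5,
\]
where $\eta_l$ is the error of table $l$ at $i$. Let $\nu$ be the
$\lceil3R/4\rceil$-th smallest of the $R$ numbers $|\xi'|$ in table 6, and put
$\tau=\lambda+\nu$. Let $F$ be the even continuous function that is $0$ on $[0,2\tau]$,
linear on $[2\tau,3\tau]$, and $1$ on $[3\tau,\infty)$. Set $F'=0$ at its corners. Call
$i$ {\it heavy} if $|v_i+\eta_1|>2\lambda$, and {\it light} otherwise. Define
\[
\hat v_i=\left\{\begin{array}{ll}
v_i+\eta_2 & \mbox{ if $i$ is heavy};\\
2F(a)\,b & \mbox{ if $i$ is light and } s_i=1;\\
2F'(a)\,b\,b' & \mbox{ if $i$ is light and } 1<s_i<S;\\
2(1-F(a))\,b & \mbox{ if $i$ is light and } s_i=S.
\end{array}\right.
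\]
The output $w$ is obtained by applying Lemma \ref{lem:xx} to $\hat v$.

\medskip
{\it Step 3: a crude moment bound.} If $R$ independent variables satisfy
$\P(|Y|>t)\le A/t$ for all $t>0$, then their median exceeds $t$ in absolute value with
probability at most $(4A/t)^{R/2}$. So its $L^{12}$ norm is at most $CA$. The reciprocal
of a standard Cauchy variable is again standard Cauchy. Together with (\ref{eq:noise}),
applied conditionally on the scales, this gives
\[
\|\lambda\|_{L^{12}},\ \|\eta_1\|_{L^{12}},\ \|\eta_2\|_{L^{12}}\le C\mu,\qquad
\|1/\lambda\|_{L^{12}}\le C/\mu,
\]
and $\|\eta_4\|_{L^{12}},\|\eta_5\|_{L^{12}}\le CS\mu$. If $i$ is light, then $|v_i|$,
$|b|$ and $|b'|$ are at most $M:=S(2\lambda+|\eta_1|)+|\eta_4|+|\eta_5|$. Hence in all
cases $|\hat v_i-v_i|\le|\eta_2|+3M+2M^2/\lambda$. H\"older's inequality yields
\begin{equation}\label{eq:crude}
\|\hat v_i-v_i\|_{L^4}\le CS^2\mu .
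\end{equation}

\medskip
{\it Step 4: there is no bias.} Condition on $\lambda$, on the scales $s_j$ with
$j\ne i$, and on the maps and signs of tables 1, 3 and 6. This fixes $\eta_3$, the
function $F$, and whether $i$ is heavy. The variables $s_i,\eta_2,\eta_4,\eta_5$ are
conditionally independent, $s_i$ keeps its law, and the other three have mean zero. If
$i$ is heavy, the conditional mean of $\hat v_i$ is therefore $v_i$. If $i$ is light, it
is
\[
v_iF(v_i+\eta_3)+v_i\int_1^S v_iF'(sv_i+\eta_3)\,ds+v_i\big(1-F(Sv_i+\eta_3)\big)=v_i .
\]
Thus $\E\hat v=v$. This identity holds whether or not the tables are accurate.

\medskip
{\it Step 5: a good event.} Let $\zeta$ be the least $t\ge\mu$ with
$\sum_j\min\{z_j^2/t^2,1\}\le16k$. It depends only on the scales. For $\alpha\ge0$,
\[
\E\min\{s_j^2\alpha^2,1\}=\int_0^12y\,\P(s_j\alpha>y)\,dy\le2\alpha .
\]
So at $t=x\mu$ the sum has independent terms in $[0,1]$ and mean at most $2k/x$. For
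$x\ge1$, Chernoff's bound gives $\P(\zeta>x\mu)\le(e/(8x))^{16k}\le x^{-16}$. Hence
$\|\zeta\|_{L^4}\le C\mu$.

Let $\cG_i$ be the event that
\[
\mu/2\le\lambda\le2\mu,\qquad |\eta_1|,|\eta_2|\le\mu/2,\qquad
|\eta_3|,|\eta_4|,|\eta_5|\le\nu\le\zeta .
\]
We claim that $\P(\cG_i^c)\le9e^{-R/32}$. We use Hoeffding's inequality nine times: a
frequency in $R$ trials deviates from its mean by $1/8$ in a given direction with
probability at most $e^{-R/32}$.
\begin{enumerate}
\item A standard Cauchy variable has $\P(|Y|>2)=\P(|Y|<1/2)<3/8$. This gives the two
bounds on $\lambda$.
\item In tables 1 and 2, (\ref{eq:noise}) gives $\P(|\xi|>\mu/2)\le1/64$. This bounds
$\eta_1$ and $\eta_2$.
\item For the other tables, condition on the scales and choose $q$ with
$\P(|\xi|<q)\le5/8\le\P(|\xi|\le q)$. This gives $|\eta_3|,|\eta_4|,|\eta_5|\le q$ and
$\nu\ge q$.
\item Given the scales, (\ref{eq:noise}) shows that $\P(|\xi'|>\zeta)\le1/8$. This gives
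$\nu\le\zeta$.
\end{enumerate}
By the claim, (\ref{eq:crude}) and the choice of $R$, the variable
$d_i:=|\hat v_i-v_i|\mathbf 1_{\cG_i^c}$ satisfies
\begin{equation}\label{eq:bad}
\|d_i\|_{L^2}\le CS^2\mu\, e^{-R/128}\le C\mu/S .
\end{equation}

\medskip
{\it Step 6: the error.} Suppose that $\cG_i$ holds. Then $\mu/2\le\tau\le3\zeta$, and
$|\eta_3|,|\eta_4|,|\eta_5|<\tau$. If $i$ is heavy, then $|v_i|>\mu/2\ge|\eta_2|$, so
$\hat v_i$ has the sign of $v_i$. If $i$ is light, then $|v_i|\le5\mu$. If moreover
$\hat v_i\ne0$, we have the following.
\begin{enumerate}
\item If $s_i<S$, then $|a|\ge2\tau$, so $s_i|v_i|>\tau$. Hence $a,b,b'$ and $\hat v_i$
all have the sign of $v_i$. When $s_i=1$, we also get $|\hat v_i|\le4|v_i|\le20\zeta$.
\item If $s_i>1$, then $|a|\le3\tau$. Hence $|b|,|b'|\le5\tau$ and
$|\hat v_i|\le50\tau\le150\zeta$.
\end{enumerate}
Let $I_i$ be the indicator of the event that $s_i|v_i|\ge\mu/2$ or $s_i=S$. We have shown
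that, on and off $\cG_i$,
\begin{equation}\label{eq:point}
|\hat v_i-v_i|\le\min\{|v_i|,5\mu\}+150\,\zeta I_i+d_i .
\end{equation}
Since $v_i=r_i$ for all but at most $k$ indices, we have
$\sum_i\min\{|v_i|,5\mu\}\le6\rho$ and $\sum_i\E I_i\le k+2\rho/\mu+n/S\le4k$. The $I_i$
are independent, so $\|\sum_iI_i\|_{L^4}\le Ck$. Summing (\ref{eq:point}) and its square
over $i$, and using (\ref{eq:bad}), we obtain
\[
\E\|\hat v-v\|_1^2\le C\rho^2,\qquad \E\|\hat v-v\|_2^2\le Ck\mu^2=C\rho^2/k .
\]

Next let $f_i=|\hat v_i|-\sgn(v_i)\hat v_i$. By Step 4,
$\E\|\hat v\|_1-\|v\|_1=\sum_i\E f_i$. We always have $0\le f_i\le2|\hat v_i-v_i|$. On
$\cG_i$, the statements about signs give $f_i\le300\,\zeta\mathbf 1_{\{s_i=S\}}$.
Therefore $\E f_i\le C\mu S^{-1/2}$ and $\sum_i\E f_i\le C\varepsilon\rho$.

Finally, $\sigma_k(\hat v)\le\sigma_k(v)+\|\hat v-v\|_1$. So by Lemma \ref{lem:xx},
passing from $\hat v$ to $w$ preserves the mean, the $\ell_1$ norm and, up to constants,
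both error bounds. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof.
\end{proof}

\begin{remark}
For fixed $\varepsilon$ the number of measurements is optimal, even among biased schemes.
The $k$ largest entries of $w$ form a vector within
$\sigma_k(v)+3\sqrt k\|w-v\|_2$ of $v$ in $\ell_1$. By \cite{DIPW}, attaining $\ell_1$
error $C\sigma_k(v)$ with probability $3/4$ for every $v$ requires $\Omega(k\log(n/k))$
measurements.
\end{remark}

Theorem \ref{thm:vec} controls the $\ell_1$ norm only on average, and it uses
measurements with widely varying scales. The next result explains both features.

\begin{theorem}\label{thm:veclow}
Consider an unbiased scheme on $\R^n$ with $m$ measurements. Let $D\ge1$ and
$1\le k\le n$.
\begin{enumerate}
\item[(a)] If $\|w\|_1\le D\|v\|_1$ almost surely for every $v$, then
$m\ge2n/(\pi D^2)$.
\item[(b)] If $\Phi$ is a standard Gaussian matrix and
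$\E\|w-v\|_2^2\le D^2\|v\|_1^2/k$ for every $v$, then $m\ge c\sqrt{nk}/D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) On the range of $\Phi$ put $|y|=\min\{\|x\|_1:\Phi x=y\}$. By Fubini's theorem, for
almost every seed the assumed bound holds at almost every point of almost every coset of
$\ker\Phi$. Hence $\|\Delta(\Phi v)\|_1\le D|\Phi v|$ for almost every $v$. John's
theorem gives a Euclidean norm with $|\cdot|_0\le|\cdot|\le\sqrt m\,|\cdot|_0$, and every
column of $\Phi$ has $|\cdot|_0\le1$. For a standard Gaussian signal $v$ we get
\[
\sqrt{2/\pi}\;n=\E\|v\|_1\le\E\|w\|_1\le D\sqrt m\;\E|\Phi v|_0\le D\sqrt{mn}.
\]

(b) Clearly $m\ge1$. Put $p=2m+1$ and $p'=n-p$. We may assume $p\le n/4$. Take the signal
$v=(g_1/p,\,g_2/p')$, where $g_1\in\R^p$ and $g_2\in\R^{p'}$ are independent standard
Gaussian vectors. Then $\E\|v\|_1^2\le4$. Split $\Phi=(\Phi_1,\Phi_2)$ and $w=(w_1,w_2)$
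accordingly, and let $\hat g=\E[g_2\mid\Phi,\Phi v]$. Given $\Phi$, the covariance of
$\Phi v$ is at least $\Phi_1\Phi_1^T/p^2$. Since
$\E\tr(\Phi_1\Phi_1^T)^{-1}=m/(p-m-1)=1$, Gaussian conditioning gives
\[
\E\|\hat g\|_2^2\le\frac{p^2}{p'^2}\,
\E\tr\big(\Phi_2^T(\Phi_1\Phi_1^T)^{-1}\Phi_2\big)=\frac{p^2}{p'} .
\]
Unbiasedness gives $1=\E\langle w_2,g_2\rangle=\E\langle w_2,\hat g\rangle$, so
$\E\|w_2\|_2^2\ge p'/p^2$. Therefore
\[
\frac{4D^2}{k}\ge\E\|w-v\|_2^2\ge\frac{p'}{p^2}-\frac1{p'}\ge\frac{2n}{3p^2}.\qedhere
\]
\end{proof}

\section{Unbiased Recovery of Matrices}

The scheme above rescales coordinates. A matrix has no preferred basis, so we need a
different construction. We use the two-sided approximation of Clarkson and Woodruff
\cite{CW}, in the form given in \cite[Theorem 4.3]{TYUC}. If
$\Omega\in\R^{n\times(2r+1)}$ and $\Psi\in\R^{(4r+3)\times n}$ are independent standard
Gaussian matrices, then
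\begin{equation}\label{eq:nys}
\E\|X-X\Omega(\Psi X\Omega)^+\Psi X\|_F^2\le4\min_{{\rm rank}\,Y\le r}\|X-Y\|_F^2 .
\end{equation}
(If $2r+1\ge{\rm rank}\,X$, the approximation equals $X$ almost surely.) The whole
approximation costs $O(nr)$ measurements. However, a $b\times b$ submatrix of it costs
only $O(br+r^2)$, because it is determined by $b$ rows of $X\Omega$, by $\Psi X\Omega$,
and by $b$ columns of $\Psi X$. We combine this observation with the telescoping used in
multilevel Monte Carlo \cite{Giles}.

\begin{theorem}\label{thm:matup}
Let $1\le k\le n$. There is an unbiased scheme on $\R^{n\times n}$ with
$m\le Cn^{4/3}k^{2/3}$ measurements whose output satisfies, for every $X$,
\[
\E\|W-X\|_F^2\le\frac{\sigma_k(X)^2}{k}.
\]
\end{theorem}
\begin{proof}
Let $t_j=2^jk$. Let $J$ be the least index with $t_J^3\ge42n^2k$, and put $t=t_J$. For
$0\le j\le J$, let $X_j$ be the approximation in (\ref{eq:nys}) with $r=k+t_j$. Put
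$X_{J+1}=X$ and $Y_j=X_{j+1}-X_j$. The singular values of $X$ after the $(k+t_j)$-th are
each at most $\sigma_k(X)/t_j$, and their sum is at most $\sigma_k(X)$. Thus
\[
\E\|X-X_j\|_F^2\le4\sigma_k(X)^2/t_j,\qquad \E\|Y_j\|_F^2\le12\,\sigma_k(X)^2/t_j .
\]

Let $b_j=\min\{n,\lceil t(t/t_j)^{3/4}\rceil\}$. Independently for each $j$, choose $b_j$
rows and $b_j$ columns uniformly at random. Let $\tilde Y_j$ equal $(n/b_j)^2Y_j$ on this
submatrix and zero elsewhere. The output is
\[
W=X_0+\tilde Y_0+\cdots+\tilde Y_J .
\]
Given the Gaussian matrices, the $\tilde Y_j$ are independent with means $Y_j$. So the
conditional mean of $W$ is $X$, and
\begin{eqnarray*}
\E\|W-X\|_F^2&=&\sum_{j=0}^J\Big(\frac{n^2}{b_j^2}-1\Big)\E\|Y_j\|_F^2\\
&\le&\frac{12n^2\sigma_k(X)^2}{t^3}\sum_{j=0}^J\Big(\frac{t_j}{t}\Big)^{1/2}
\le\frac{42n^2\sigma_k(X)^2}{t^3}\le\frac{\sigma_k(X)^2}{k}.
\end{eqnarray*}

It remains to count measurements. The matrix $X_0$ costs $O(nk)=O(t^2)$. The submatrix of
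$X_{J+1}=X$ needed for $\tilde Y_J$ costs $b_J^2\le t^2$. All other submatrices together
cost at most
\[
C\sum_{j=0}^J(b_jt_j+t_j^2)\le Ct^2\sum_{j=0}^J(t_j/t)^{1/4}\le Ct^2 .
\]
All the measurements are chosen independently of $X$, and $t\le7(n^2k)^{1/3}$.
\end{proof}

\begin{remark}
Every measurement has the form $a^TXb$, and decoding needs only matrix products and
pseudoinverses. Matrices of rank at most $k$ are recovered exactly. For other matrices
the output may have large rank, and Corollary \ref{cor:rank} shows that this is
unavoidable.
\end{remark}

\section{Lower Bounds for Matrices}

We shall show that low-rank matrices can hide a full-rank matrix of comparable nuclear
norm from every small set of linear measurements. An unbiased scheme must still reproduce
the hidden matrix on average, and this forces its output to be large.

Linear measurements of $X$ determine the orthogonal projection $\Pi X$ onto a subspace
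$\cA\subset\R^{n\times n}$ of dimension at most $m$. For an orthonormal basis $(A_i)$ of
$\cA$, put
\[
S_1=\sum_iA_iA_i^T,\qquad S_2=\sum_iA_i^TA_i .
\]
Both matrices are positive semidefinite and have trace at most $m$. The following lemma
says that random matrices of rank somewhat above $\sqrt m$ fluctuate in almost all
directions of $\cA$.

\begin{lemma}\label{lem:count}
Let $U,V\in\R^{n\times t}$ be independent standard Gaussian matrices. Let $N$ be the
number of eigenvalues less than $1/4$ of the quadratic form
\[
q(A)=\frac1t\big(\|U^TA\|_F^2+\|AV\|_F^2\big),\qquad A\in\cA .
\]
Then for every $\lambda\ge1$,
\[
\E N\le \frac{m^2}{\lambda^2}+m\,e^{-t/(32\lambda)} .
\]
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the spectral projections of $S_1$ and $S_2$, respectively, for the
eigenvalues at most $\lambda$. Both $I-P$ and $I-Q$ have rank at most $m/\lambda$. Hence
\[
\cB=\{A\in\cA:(I-P)A(I-Q)=0\}
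\]
has codimension at most $m^2/\lambda^2$ in $\cA$. Let $\Pi_{\cB}$ be the orthogonal
projection onto $\cB$. For independent standard Gaussian vectors $u,v\in\R^n$, define a
positive semidefinite operator on $\cB$ by
\[
TB=\Pi_{\cB}\big(uu^TBQ+PBvv^T\big).
\]
Its quadratic form is $\|u^TBQ\|_2^2+\|PBv\|_2^2$, which has mean
$\|BQ\|_F^2+\|PB\|_F^2$. By the definition of $\cB$, we get $I\preceq\E T\preceq2I$.
Next, $\Var(u^TMu)\le2\|M\|_F^2$ for every square matrix $M$. Since $\cB\subset\cA$,
\begin{eqnarray*}
\E\|(T-\E T)B\|_F^2&\le&\sum_i\Big(\Var(u^TBQA_i^Tu)+\Var(v^TA_i^TPBv)\Big)\\
&\le&2\tr(BQS_2QB^T)+2\tr(B^TPS_1PB)\ \le\ 4\lambda\|B\|_F^2 .
\end{eqnarray*}
Thus $\E T^2\preceq(4+4\lambda)I\preceq8\lambda I$. Put $\theta=1/(8\lambda)$. From
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
\[
\E e^{-\theta T}\preceq(1-\theta/2)I\preceq e^{-\theta/2}I .
\]

Let $T_1,\dots,T_t$ be the copies of $T$ formed from the columns of $U$ and $V$. As in
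\cite{AW}, apply the Golden--Thompson inequality $\tr e^{H+H'}\le\tr(e^He^{H'})$ to one
summand at a time. This gives
\[
\E\tr e^{-\theta(T_1+\cdots+T_t)}\le m\,e^{-\theta t/2}.
\]
Each eigenvalue of $\bar T=(T_1+\cdots+T_t)/t$ below $1/4$ contributes at least
$e^{-\theta t/4}$ to this trace. So the expected number of such eigenvalues is at most
$me^{-\theta t/4}$. Finally $q(B)\ge\langle B,\bar TB\rangle$ on $\cB$, and the min-max
principle gives the result.
\end{proof}

\begin{theorem}\label{thm:matlow}
Consider a scheme on $\R^{n\times n}$ with $m$ measurements such that
$\|\E W-X\|_*\le\|X\|_*/100$ for every $X$. Let $D\ge1$ and $1\le k\le n$.
\begin{enumerate}
\item[(a)] If $\E\|W-X\|_F^2\le D^2\|X\|_*^2/k$ for every $X$, then
$m\ge c\,(n^2k/D^2)^{2/3}$.
\item[(b)] If $\E\|W\|_*^2\le D^2\|X\|_*^2$ for every $X$, then
$\sqrt m+\log^3(2n)\ge c\,n/D^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
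The condition on the bias forces $m\ge1$, and we may assume $m\le n^2$. Put
$s=\lceil\sqrt m\,\rceil+8$, so that $\sqrt m\le s\le10\sqrt m$. Let
$J=\lceil\log_2n\rceil$ and $t_j=2^js$. We run the scheme on the random signal
\[
X=\frac{G}{n^{3/2}}+\sum_{j=0}^J\frac{2^{-j/4}}{nt_j}\big(U_jG_j^T+H_jV_j^T\big).
\]
Here $G\in\R^{n\times n}$ and $U_j,V_j,G_j,H_j\in\R^{n\times t_j}$ are standard Gaussian
matrices, independent of each other and of the seed. From $\|G\|_*\le\sqrt n\|G\|_F$ and
$\|AB^T\|_*\le\|A\|_F\|B\|_F$, we get
\[
(\E\|X\|_*^2)^{1/2}\le1+2\sum_j2^{-j/4}\le14 .
\]
Also $\E\|X\|_F^2=1/n+2\sum_j2^{-j/2}/t_j\le C/s$. In both (a) and (b), $W$ is square
integrable.

Let $\cF$ be generated by the seed and all the $U_j$ and $V_j$. The seed determines
$\cA$. Given $\cF$, the pair $(G,\Pi X)$ is centered and jointly Gaussian, and for
$A\in\cA$,
\[
\Var\big(\langle A,X\rangle\mid\cF\big)=\frac{\langle A,(I+K)A\rangle}{n^3},\qquad
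\langle A,KA\rangle:=\frac ns\sum_{j=0}^J2^{-3j/2}q_j(A).
\]
Here $q_j$ is the form of Lemma \ref{lem:count} for $U_j,V_j$, and $K$ is a self-adjoint
operator on $\cA$. Let $\hat G=\E[G\mid\cF,\Pi X]$. Given $\cF$, it is a centered
Gaussian matrix with covariance operator
\[
\Gamma=(I+K)^{-1}\Pi,\qquad 0\preceq\Gamma\preceq I .
\]
The output $W$ is determined by $\cF$ and $\Pi X$. Moreover
$\E\langle X,G\rangle=\sqrt n$ and $\E\|G\|^2\le9n$. Averaging first over the seed in
the second step below, we obtain
\begin{equation}\label{eq:key}
\E\langle W,\hat G\rangle=\E\langle W,G\rangle
\ge\sqrt n-\frac{1}{100}\E\big(\|X\|_*\|G\|\big)\ge\frac{\sqrt n}{2}.
\end{equation}
As in the Cram\'er--Rao argument, it remains to show that $\hat G$ is small.

\medskip
(a) We bound $\E\|\hat G\|_F^2=\E\tr\Gamma$. Let $N_j$ be the number of eigenvalues of
$q_j$ below $1/4$. Lemma \ref{lem:count} with $\lambda=2^{7j/8}s$ gives
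\[
\E N_j\le m\,2^{-7j/4}+m\exp(-2^{j/8}/32)\le Cm\,2^{-7j/4}.
\]
Put $\gamma_j=4\cdot2^{3j/2}s/n$. Since $\langle A,KA\rangle\ge4q_j(A)/\gamma_j$, at most
$N_j$ eigenvalues of $\Gamma$ exceed $\gamma_j$. None exceeds $\gamma_J$, because
$\gamma_J\ge1$. Therefore
\[
\E\tr\Gamma\le m\gamma_0+\sum_{j=0}^{J-1}\gamma_{j+1}\E N_j
\le\frac{Cms}{n}\Big(1+\sum_j2^{-j/4}\Big)\le\frac{Cms}{n}.
\]
By assumption, $\E\|W\|_F^2\le C(D^2/k+1/s)$. Now (\ref{eq:key}) and the
Cauchy--Schwarz inequality give
\[
n^2\le C\big(D^2m^{3/2}/k+m\big).
\]
Thus $m\ge c(n^2k/D^2)^{2/3}$ or $m\ge cn^2$. The second bound implies the first, since
$k\le n$ and $D\ge1$.

\medskip
(b) We bound $\E\|\hat G\|^2$. Put $\Sigma_1=\E[\hat G\hat G^T\mid\cF]$ and
$\Sigma_2=\E[\hat G^T\hat G\mid\cF]$, and write $U=U_0$. Since
$\langle A,KA\rangle\ge ns^{-2}\|U^TA\|_F^2$, every matrix $Y$ satisfies
\[
\langle Y,\Gamma Y\rangle\le\sup_{A\in\cA}
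\Big\{2\langle Y,A\rangle-\|A\|_F^2-\frac{n}{s^2}\|U^TA\|_F^2\Big\}.
\]
Let $x\in\R^n$ be a unit vector, let $a\in\R^s$, and let $e_1,\dots,e_n$ be the standard
basis. Take $Y=xe_l^T=(x-Ua)e_l^T+Uae_l^T$. Completing the two squares gives
\[
\langle Y,\Gamma Y\rangle\le\big\|\Pi\big((x-Ua)e_l^T\big)\big\|_F^2
+\frac{s^2}{n}\|a\|_2^2 .
\]
Summing over $l$, we get
\begin{equation}\label{eq:row}
x^T\Sigma_1x\le(x-Ua)^TS_1(x-Ua)+s^2\|a\|_2^2 .
\end{equation}

Let the orthonormal columns of $E\in\R^{n\times h}$ span the eigenvectors of $S_1$ with
eigenvalues above $4s$. Then $h\le m/(4s)\le s/4$. Put $P=I-EE^T$, and choose
$a=(E^TU)^+E^Tx$, with $a=0$ if $h=0$. Almost surely $x-Ua=P(x-Ua)$. Hence
(\ref{eq:row}) gives
\[
\|\Sigma_1\|\le8s+\big(2\|S_1^{1/2}PU\|^2+s^2\big)\,\|(E^TU)^+\|^2 .
\]
Given the seed, $PU$ and $E^TU$ are independent, and $E^TU$ is an $h\times s$ standard
Gaussian matrix with $h\le s/4$ and $s\ge9$. The standard estimates
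\cite[Propositions 10.1, 10.3 and 10.4]{HMT} give, conditionally on the seed,
\[
\E\|S_1^{1/2}PU\|^2\le C\big(s\|S_1P\|+\tr S_1\big)\le Cs^2,\qquad
\E\|(E^TU)^+\|^2\le C/s .
\]
So $\E\|\Sigma_1\|\le Cs$. The same argument with $V_0$ and $S_2$ gives
$\E\|\Sigma_2\|\le Cs$.

We now use an inequality of Bandeira, Boedihardjo and van Handel \cite{BBvH}. Let $Y$ be
a centered Gaussian $n\times n$ matrix with covariance operator $\Gamma$, and let
$\beta^2=\max\{\|\E YY^T\|,\|\E Y^TY\|\}$. Then
\[
\E\|Y\|\le2\beta+C\beta^{1/2}\|\Gamma\|^{1/4}\log^{3/4}(2n).
\]
In addition $\Var\|Y\|\le\|\Gamma\|$, by the Gaussian Poincar\'e inequality. Apply both
facts to $\hat G$ given $\cF$. As $\|\Gamma\|\le1$, we get
$\E\|\hat G\|^2\le C(s+\log^3(2n))$. Finally, (\ref{eq:key}) gives
\[
\frac n4\le\E\|W\|_*^2\;\E\|\hat G\|^2\le CD^2\big(\sqrt m+\log^3(2n)\big).\qedhere
\]
\end{proof}

Since $\sigma_k(X)\le\|X\|_*$, part (a) shows that Theorem \ref{thm:matup} is optimal up
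to a constant factor for all $n$ and $k$. Part (b) settles the cost of the convex
low-rank decomposition.

\begin{corollary}\label{cor:rank}
For each $D\ge1$ there is $c_D>0$ with the following property. Let $1\le k\le n$. Suppose
that an unbiased scheme on $\R^{n\times n}$ has output of rank at most $Dk$, and that
$\E\|W-X\|_F^2\le D\|X\|_*^2/k$ for every $X$. Then $m\ge c_Dn^2$.
\end{corollary}
\begin{proof}
The sum of the $\min\{n,\lfloor Dk\rfloor\}$ largest singular values is a norm. The
triangle inequality for it gives $\|W\|_*\le\|X\|_*+\sqrt{Dk}\,\|W-X\|_F$. Hence
$\E\|W\|_*^2\le(1+D)^2\|X\|_*^2$. If $n$ is large in terms of $D$, apply Theorem
\ref{thm:matlow}(b). Otherwise use $m\ge1$.
\end{proof}

\begin{remark}
With $n^2$ measurements, Lemma \ref{lem:xx} applied to the singular values gives such a
scheme with $D=2$. So the order in Corollary \ref{cor:rank} is exact. We have not
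determined the best dependence on a growing $D$ in Theorem \ref{thm:matlow}(b). We also
leave open whether the bounds of this section hold for adaptively chosen measurements.
\end{remark}

\end{document}
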